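# When Can Queues Replace Exploration? A Sharp Threshold for Greedy Switch-Controller Association and Control Devolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In software-defined networking (SDN) systems, a switch may have to choose between local processing and several controllers without knowing their costs. The LASAC scheme of Huang *et al.* bases this choice on queue backlogs and optimistic cost estimates. Its authors observed that it also works without the exploration bonus, and credited the queues. We determine when this explanation holds. We show that bonus-free LASAC behaves like simulated annealing, with the control parameter $V$ as inverse temperature. On any topology there is a constant $D^*$, given by a variational formula, such that the scheme is almost surely optimal if $\liminf V(t)/\log t<1/D^*$ and has linear regret if the inequality is reversed. For generic systems we also find the exact regret exponent. No schedule fixed in advance has exponent below one on all systems, but a parameter-free schedule driven by sample counts achieves this on every generic system.

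## I. Introduction

An SDN switch can upload its requests to a controller (*switch-controller association*) or process them itself (*control devolution*). The cost of an option is seen only after it is used, and each controller's queue is shared by several switches. For this setting, Huang, Tang, Shao, Yang and Xu [1] proposed LASAC. It follows the drift-plus-penalty method [2]: each switch minimizes backlog plus $V$ times estimated cost. The estimate contains an exploration bonus of weight $\beta$.

The regret bound in [1] is finite only for $\beta>\sqrt2$, yet $\beta=0$ performs well in their simulations. They suggest that an overused controller becomes congested and drives switches to try others. We ask: *how much exploration do the queues supply, and when is it enough?*

There are three difficulties. *First*, $V$ must grow for the cost to approach the optimum, and growth suppresses the fluctuations that explore. *Second*, a wrongly discarded link may be retried only after a rare joint excursion of several queues, whose probability drift bounds do not determine. *Third*, the estimates change the dynamics that produce these excursions. Our contributions are as follows.

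- **Modeling and Formulation:** We assign to each set of discarded links a *depth*, the large-deviation cost of making the system retry one of them.
- **Performance Analysis:** We prove a sharp threshold for learning on arbitrary topologies with random controller accessibility. For generic systems, the optimal regret exponent over schedules fixed in advance is $(1-G/D^*)^+$. Here $D^*$ is the depth of the deepest trap and $G$ is the depth of the optimum.
- **Algorithm Design:** Tying $V$ to the smallest sample count gives polynomially sublinear regret and $O(\log^2t)$ mean backlog on every generic system. The rule uses no bonus, randomization or tuning.
- **Case Studies:** We compute depths in closed form for one switch. Spare controllers can shrink the threshold quadratically while leaving the optimum unchanged.

Section II reviews related work and Section III gives the model. Section IV states the main results, Section V works out examples, and Section VI concludes. Full proofs are in the appendices.

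## II. Related Work

**Learning-aided Network Control:** Most guarantees rely on explicit exploration. For example, Chadaga and Modiano [3] obtain $O(\sqrt T\log T)$ regret with optimistic costs. Krishnasamy *et al.* [4] identify systems where a greedy $c\mu$ rule gets its samples for free. Van Kempen *et al.* [5] observe numerically that greedy two-server routing can stall at low load, and add forced exploration. We treat the regime in which the necessary samples arrive only through rare events.

**Greedy Learning:** The closest characterization is that of Slivkins, Xu and Zuo [6]. For finite reward structures, the greedy algorithm fails exactly when there is a self-confirming "decoy" model. Our traps play the role of decoys, and our failure argument also starts from unlucky initial samples. Incomplete learning in routing games is studied in [7], [8], where [8] uses random demand to drive exploration. The contexts in [6] and demands in [8] are exogenous, whereas backlogs are produced by the learner. As a result, a trap need not cause failure here: its depth decides.

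**Annealing and Large Deviations:** Our threshold has the form of Hajek's cooling condition [9]. For Boltzmann exploration, Singh *et al.* [10] give consistent count-dependent schedules, an idea that we adapt. Cesa-Bianchi *et al.* [11] give a two-armed example where cooling faster than $2\log t$ fails. In those works the designer prescribes the exploration probabilities, while here they must be derived. Huang and Neely [12] prove exponential attraction of backlogs to Lagrange multipliers, without the exact exponent. To obtain it we use Freidlin–Wentzell arguments [13] and derive large deviations from uniqueness of fluid paths, as Puhalskii and Vladimirov [14] do for join-the-shortest-queue.

## III. Problem Formulation

### A. Basic Model

We use the system of [1], with switches $\mathcal S$, controllers $\mathcal C$ and queues $\mathcal K=\mathcal S\cup\mathcal C$. In slot $t$, switch $i$ receives $\lambda_i(t)$ requests. It sends them to one queue $k_i(t)$ in the set $Z_i(t)$, which consists of $i$ and its accessible controllers. We say that it *pulls the arm* $(i,k_i(t))$. Let $\mathcal N$ be the set of arms that are accessible with positive probability.

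Queue $k$ can serve $\mu_k(t)$ requests. Starting from $Q(0)=0$,
$$Q(t+1)=[Q(t)+\xi(t)]^+,\qquad \xi_k(t)=\sum_{i:\,k_i(t)=k}\lambda_i(t)-\mu_k(t).\tag{1}$$
The *outcomes* $\omega(t)=(\lambda(t),Z(t),\mu(t))$ are i.i.d. with law $\pi$. We add an assumption that lets every queue fluctuate.

**(A1)** The variables $\lambda_i,Z_i,\mu_k$ are mutually independent. Each $\lambda_i$ and $\mu_k$ is a bounded nonnegative integer that vanishes with probability strictly between 0 and 1.

Let $\Omega$ be the finite support of $\pi$ and $\pi_{\min}$ its smallest mass. Bars denote means, and $|\cdot|$ is the Euclidean norm for vectors. Fix constants with $\sum_i\lambda_i\le\Lambda$ and $|\xi|,\mu_k\le L$.

### B. Costs and Feedback

The $n$th pull of arm $e$ reveals a per-request cost $Y_{e,n}\in[0,1]$. These variables are independent of each other and of the outcomes, and identically distributed for each arm. Let $c_e$ be their mean and $h_e$ the maximum of their support. The cost $C(t)$ of slot $t$ is the sum over switches of $\lambda_i(t)$ times the revealed cost.

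### C. Optimization Objective

A *choice* is a triple $(i,Z,k)$ with $k\in Z$ and $\Pr\{Z_i=Z\}>0$. A *flow* assigns rates $x_{iZk}\ge0$ to the choices so that
$$\sum_{k}x_{iZk}=\bar\lambda_i\Pr\{Z_i=Z\},\qquad \sum_{i,Z}x_{iZk}\le\bar\mu_k.$$

**(A2)** Some flow leaves slack $\epsilon>0$ at every queue.

For $z\in[0,1]^{\mathcal N}$, let $\Phi(z)$ be the minimum of $\sum z_{ik}x_{iZk}$ over flows, and put $C^*=\Phi(c)$. The regret and its exponent are
$$\mathrm{Reg}(T)=\mathbb E\sum_{t<T}C(t)-TC^*,\qquad \rho=\limsup_{T\to\infty}\frac{\log\max\{\mathrm{Reg}(T),1\}}{\log T}.$$
For $F\subseteq\mathcal N$, let $C_F$ be the least $c$-cost of a flow avoiding $F$, or $\infty$ if there is none. Call $F$ *harmful* if $C_F>C^*$ and *harmless* otherwise.

## IV. Algorithm Design and Performance Analysis

### A. Algorithm Design

Let $N_e(t)$ be the number of pulls of $e$ before slot $t$. Let $\hat c_e(t)$ be their sample mean, or zero if there are none. Setting $\beta=0$ in LASAC and letting $V$ vary gives the following scheme.

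> **Algorithm 1 (Greedy LASAC).** In each slot $t$, each switch $i$:
> 1. selects $k_i(t)\in\arg\min_{k\in Z_i(t)}\{Q_k(t)+V(t)\hat c_{ik}(t)\}$, breaking ties in a fixed order;
> 2. sends its requests there, observes the cost and updates the sample mean.

A schedule is *open-loop* if it is deterministic and nondecreasing, with $V(t)\ge1$, $V(t)\to\infty$ and $V(t+1)-V(t)\to0$. Its *rate* is
$$\gamma=\liminf_{t\to\infty}V(t)/\log t\in[0,\infty].$$
We also propose the *count-driven* schedule
$$V(t)=\min\Big\{\sqrt{1+\min\nolimits_{e}N_e(t)},\ \log^2(t+3)\Big\}.\tag{2}$$

### B. The Depth of a Trap

For $q\in\mathbb R_+^{\mathcal K}$, define
$$g_z(q,\omega)=\sum_i\lambda_i\min_{k\in Z_i}(q_k+z_{ik})-\langle\mu,q\rangle.$$
This function is concave and $L$-Lipschitz in $q$. Write $g_z(q,\nu)$ for its mean under a law $\nu$ on $\Omega$. Linear programming duality and (A2) give
$$\Phi(z)=\max_{q\ge0}g_z(q,\pi),\qquad g_z(q,\pi)\le\Lambda-\epsilon|q|.\tag{3}$$
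The maximizers therefore form a nonempty polytope $\mathcal P(z)$.

A *control* is a measurable family $(\nu_s)_{s\le\tau}$ of laws on $\Omega$. Its *action* is $I(\nu)=\int_0^\tau\mathrm{KL}(\nu_s\|\pi)\,ds$. A *$z$-path* under this control is a Lipschitz function $q(s)\ge0$ such that, for almost every $s$,
$$\langle\dot q,q-y\rangle\le g_z(q,\nu_s)-g_z(y,\nu_s)\quad\text{for all }y\ge0.\tag{4}$$
By the sum rule for supergradients, (4) is the usual fluid model. Arrivals and services have their $\nu_s$-mean rates, arrivals are split among the accessible minimizers of $q_k+z_{ik}$, and only empty queues idle.

A *target* $\mathcal T$ is a nonempty set of events of two kinds, each with a *gap* at $q$:

- a choice $(i,Z,k)$, with gap $q_k+z_{ik}-\min_{j\in Z}(q_j+z_{ij})$;
- the idling of queue $k$, meaning that some of its service is unused, with gap $q_k$.

Let $\Delta(q)$ be the smallest gap in $\mathcal T$. The *depth* of $\mathcal T$ is
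$$D_z(\mathcal T)=\inf\{I(\nu):\ \tau\ge0,\ q\text{ is a }z\text{-path under }\nu,\ q(0)\in\mathcal P(z),\ \Delta(q(\tau))=0\}.\tag{5}$$

Let $z^F$ equal $h$ on $F$ and $c$ elsewhere. For nonempty $F$, let $\mathcal T_F$ consist of the choices that pull an arm of $F$. Define
$$D(F)=D_{z^F}(\mathcal T_F),\qquad D^*=\max_{F\text{ harmful}}D(F),\qquad D^\circ=\max_{e\in\mathcal N}D_c(\mathcal T_{\{e\}}).$$

*Remark 1.* Every depth is finite, and it is positive exactly when $\Delta>0$ on $\mathcal P(z)$. This follows from Lemmas 3 and 4 below.

A system is *generic* if every $\mathcal P(z^F)$ is a single point and all optimal flows for $c$ put the same total rate on each arm. Then write $\mathcal P(c)=\{p\}$. Let $\mathcal T^*$ consist of all choices and idlings with positive gap at $p$ under $c$, and put $G=D_c(\mathcal T^*)>0$. We exclude the trivial case $\mathcal T^*=\emptyset$, in which every policy has zero regret.

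*Remark 2.* The second genericity condition holds for $c$ outside finitely many hyperplanes. The first holds unless a sum of rates $\bar\lambda_i\Pr\{Z_i=Z\}$ equals a nonempty sum of capacities $\bar\mu_k$. Indeed, take dual optima $p,p'$ with $U=\{k:p_k>p'_k\}$ nonempty. By complementary slackness, an optimal flow saturates $U$, and each pair $(i,Z)$ that feeds $U$ feeds only $U$.

### C. Performance Analysis

Assumptions (A1) and (A2) hold throughout, and $1/0=\infty$. Let $\mathcal F$ be the random set of arms pulled only finitely often. The estimates converge almost surely to a vector $\hat c(\infty)$ that equals $c$ outside $\mathcal F$.

**Backlog and Limiting Cost:** The scheme always optimizes over the arms that it keeps.

**Theorem 1.** *Let $V(t)\ge1$ be nondecreasing and determined by the past. Then $\mathbb E|Q(t)|=O(\mathbb EV(t))$. If also $V(t)\to\infty$ and $V(t)=o(t)$ almost surely, then*
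$$\frac1T\sum_{t<T}C(t)\to C_{\mathcal F}=\Phi(\hat c(\infty))\quad\text{almost surely}.$$

*Proof Sketch:* We apply the drift-plus-penalty argument along each sample path. See Appendix A.

**Learning Threshold:** The depths determine which arms can be lost.

**Theorem 2.** *Consider an open-loop schedule of rate $\gamma$ and a nonempty $F\subseteq\mathcal N$.*

*(a) If $\gamma<1/D(F)$, then $\Pr\{\mathcal F=F\}=0$.*

*(b) If $\gamma>1/D(F)$, then $\Pr\{\mathcal F\supseteq F\text{ and }C_{\mathcal F}=C_F\}>0$.*

*Hence the average cost tends to $C^*$ almost surely if $\gamma<1/D^*$, while $\mathrm{Reg}(T)=\Theta(T)$ if $\gamma>1/D^*$.*

*Proof Sketch:* When $F$ looks as bad as possible, it is retried at rate $e^{-V(D(F)+o(1))}$. We prove this in a form that tolerates arbitrary small estimation errors, and then sum over time. See Appendices B and C.

**Regret Exponent:** The same fluctuations also push the system away from the optimum.

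**Theorem 3.** *Consider a generic system and an open-loop schedule of rate $\gamma<\infty$. Then $\rho\ge(1-\gamma G)^+$. If $V(t)/\log t\to\gamma\in(0,1/D^*)$, then*
$$\max\{\mathrm{Reg}(T),1\}=T^{(1-\gamma G)^++o(1)}.$$
*Consequently, the infimum of $\rho$ over all open-loop schedules is $(1-G/D^*)^+$.*

*Proof Sketch:* Regret essentially counts occurrences of $\mathcal T^*$. Below the threshold, the poorly sampled arms form a harmless set with high probability. See Appendix D.

**Removing the Threshold:** Schedule (2) needs no knowledge of the depths.

**Theorem 4.** *Under (2), $\mathbb E|Q(t)|=O(\log^2t)$ and the average cost tends to $C^*$ almost surely. On every generic system, $\rho\le(1-G/D^\circ)^+<1$.*

*Proof Sketch:* If $V(t)/\log t$ stayed below $1/D^\circ$ by a fixed margin, every arm would receive polynomially many pulls, which would raise $V$. See Appendix E.

**Discussion:**

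1. For finite $\gamma$ outside the finite set $\{1/D(F)\}$, the possible suboptimal limiting costs are exactly the values $C_F$ with $F$ harmful and $\gamma D(F)>1$.
2. The familiar choice $V(t)=\sqrt{t+1}$ has linear regret whenever $D^*>0$.
3. The failure probability in Theorem 2(b) may be small, so the theorem does not conflict with the finite experiments in [1].

## V. Case Studies

### A. One Switch

Suppose there is one switch and all queues are always accessible. Identify arms with queues. For $U\subseteq\mathcal K$, let $\vartheta_U$ be the largest root of
$$\mathbb E\exp\Big(\vartheta\big(\lambda-\textstyle\sum_{k\in U}\mu_k\big)\Big)=1.$$
It is positive if $\bar\lambda<\sum_{k\in U}\bar\mu_k$ and zero otherwise.

**Theorem 5.** *For nonempty $F$, let $\zeta=\min_{k\in F}z_k$ and $U_y=\{k:z_k<y\}$. Then*
$$D_z(\mathcal T_F)=\int_0^\zeta|U_y|\,\vartheta_{U_y}\,dy.$$

The proof is in Appendix F.

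**Spare controllers hurt.** Take $n$ controllers, Bernoulli arrivals of mean $\bar\lambda$, and Bernoulli services of common mean $\bar\mu>\bar\lambda$. Let costs be Bernoulli, with mean $c_1$ locally and $c_2$ at every controller, where $0<c_1<c_2<1$. The system is generic, the optimum uses no controller, and the deepest trap discards only the local arm. Writing $\vartheta_n$ for $\vartheta_U$ with $|U|=n$, Theorem 5 gives
$$D^*=n\vartheta_n(1-c_2),\qquad G=D^\circ=\vartheta_1(c_2-c_1).$$
The equation $(1-\bar\lambda+\bar\lambda e^{\vartheta})(1-\bar\mu+\bar\mu e^{-\vartheta})^n=1$ gives $\vartheta_n\sim n\log\frac1{1-\bar\mu}$. Thus the threshold is $\Theta(n^{-2})$ and the optimal open-loop exponent is $1-\Theta(n^{-2})$. In contrast, schedule (2) has regret at most $T^{o(1)}$ for every $n$.

**No open-loop schedule is universal.** For $n=1$ we have $\vartheta_1=\log\frac{\bar\mu(1-\bar\lambda)}{\bar\lambda(1-\bar\mu)}$, which can be arbitrarily large. A schedule with $\gamma>0$ therefore has linear regret on some such system. A schedule with $\gamma=0$ has $\rho=1$ by Theorem 3.

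### B. Shared Controllers

Take switches $1,2$ and always accessible controllers $A,B$, with common rates $\bar\lambda<\bar\mu<2\bar\lambda$. Local processing costs 1. Link costs lie in $\{0,\frac12\}$, with mean $0.05$ on $(1,A),(2,B)$ and $0.35$ on the other two links.

If only $(1,A)$ is discarded, both switches crowd $B$. The dual optimum has $q_B=0.15$ and $q_A=0$, where the gap of $(1,A)$ vanishes. This set has depth zero, and by symmetry so does $\{(2,B)\}$.

If both links are discarded, the switches trade controllers. The only dual optimum is then $q=0$, where both gaps are $0.15$. The pair is harmful and has positive depth. Shared queues thus create traps that cannot be found by testing links one at a time.

## VI. Conclusion

Queues can replace the exploration bonus when $V$ grows more slowly than $(\log t)/D^*$, at a price determined by the depth of the optimum. Our results are asymptotic. They do not decide the boundary case $\gamma=1/D^*$, and they do not cover a constant $V$ tuned to a known horizon.

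## Appendix A: Proof of Theorem 1

Let $\mathcal H_t$ be the history before slot $t$, and put $\hat C(t)=\sum_i\lambda_i(t)\hat c_{i,k_i(t)}(t)\ge0$. By (1) and the selection rule,
$$|Q(t+1)|^2-|Q(t)|^2\le L^2+2V(t)\big[g_{\hat c(t)}(Q(t)/V(t),\omega(t))-\hat C(t)\big].\tag{6}$$
The next lemma is an exponential drift bound in the style of [15].

**Lemma 1.** *There are $R_0,\theta,b>0$ and $\sigma\in(0,1)$, independent of the cost laws, such that $M(t)=e^{\theta(|Q(t)|-R_0V(t))}$ satisfies*
$$\mathbb E[M(t)\mid\mathcal H_s]\le\sigma^{t-s}M(s)+b\qquad(s\le t).$$
*In particular, $\mathbb EM(t)\le1+b$.*

*Proof.* Put $R_0=(L^2+2\Lambda)/\epsilon$. If $|Q(t)|\ge R_0V(t)$, then (3) and (6) give
$$\mathbb E[|Q(t+1)|^2\mid\mathcal H_t]\le|Q(t)|^2-\epsilon|Q(t)|.$$
By Jensen's inequality, the increment of $|Q|$ then has conditional mean at most $-\epsilon/2$. Its absolute value is always at most $L$. Since $V$ is nondecreasing, for small $\theta$ we get $\mathbb E[M(t+1)\mid\mathcal H_t]\le\sigma M(t)$ with $\sigma=1-\theta\epsilon/4$. If instead $|Q(t)|<R_0V(t)$, then $M(t+1)\le e^{\theta L}$. Iterating proves the lemma. ∎

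Lemma 1 gives the backlog bound. With Borel–Cantelli, it also gives $|Q(t)|=O(V(t)+\log t)=o(t)$ almost surely.

Put $z=\hat c(\infty)$. By the martingale strong law and convergence of the estimates, the sums over $t<T$ of $C(t)$, $\hat C(t)$ and $\sum_i\lambda_i(t)c_{i,k_i(t)}$ differ by $o(T)$. Since $Q(T)=o(T)$, every limit point of the empirical routing rates is a flow avoiding $\mathcal F$. The lower limit of the average cost is therefore at least $C_{\mathcal F}\ge\Phi(z)$.

For the upper limit, divide (6) by $2V(t)$ and sum. The left side is nonnegative by summation by parts. The $g$-terms have conditional means at most $\Phi(\hat c(t))\to\Phi(z)$, and they have bounded second moments by Lemma 1. The martingale strong law and $V(t)\to\infty$ give $\sum_{t<T}\hat C(t)\le T\Phi(z)+o(T)$. ∎

## Appendix B: Probabilities of Rare Decisions

Fix $z$ and an integer scale $v$. A *run* is any sequence of outcomes, selections and backlogs obeying (1), from any initial backlog. It is *$\delta$-greedy* if every choice it makes has gap at most $\delta$ at $Q/v$. A slot *hits* $\mathcal T$ if an event of $\mathcal T$ occurs in it. The hit is *firm* if it is an idling, or a choice made with $\lambda_i\ge1$.

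The *input path* of a run takes at time $n/v$ the value $1/v$ times the vector of outcome counts in the first $n$ slots, and is linear in between. The inputs are *$\delta$-close* to $\nu$ if this path is at uniform distance less than $\delta$ from $s\mapsto\int_0^s\nu$. By Mogulskii's theorem [16, Thm. 5.1.2 and Lem. 5.1.4], the input path of i.i.d. outcomes on $[0,\tau]$ satisfies a large deviation principle in the uniform norm with speed $v$. The rate is $I(\nu)$ at $\int_0^\cdot\nu$ and is infinite at all other paths.

**Lemma 2.** *(a) Each control and starting point determine a unique path. The distance between two paths under the same control is nonincreasing.*

*(b) Given $R,\eta>0$ and an integer $\tau$, the following holds for all small $\delta$ and large $v$. If a $\delta$-greedy run has $|Q(0)|\le Rv$ and inputs $\delta$-close to $\nu$, then $|Q(\tau v)/v-q(\tau)|\le\eta$, where $q$ is the path from $Q(0)/v$ under $\nu$.*

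*Proof.* For two paths $q,q'$, apply (4) to each with $y$ equal to the other, and add. This gives $\langle\dot q-\dot q',q-q'\rangle\le0$, which proves (a) except for existence.

In a $\delta$-greedy slot with $q=Q/v$, we have $\langle\xi,q-y\rangle\le g_z(q,\omega)-g_z(y,\omega)+\delta\Lambda$ for every $y\ge0$. Projection onto the orthant is nonexpansive, so the next scaled backlog $q^+$ satisfies
$$|q^+-y|^2-|q-y|^2\le\frac2v\big[g_z(q,\omega)-g_z(y,\omega)+\delta\Lambda\big]+\frac{L^2}{v^2}.$$
Take runs with $v\to\infty$, $\delta\to0$ and bounded $Q(0)/v$. Their interpolated scaled backlogs and input paths are uniformly Lipschitz. Along a subsequence they converge uniformly to some $q$ and $\int_0^\cdot\nu$. Summing the last display and using continuity of $g_z$ gives
$$|q(s')-y|^2-|q(s)-y|^2\le2\int_s^{s'}\big[g_z(q(u),\nu_u)-g_z(y,\nu_u)\big]\,du.\tag{7}$$
Differentiating for a countable dense set of $y$ gives (4). Every control is a limit of outcome sequences, so paths exist and are $L$-Lipschitz.

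If (b) failed, there would be such a sequence of runs ending more than $\eta$ from their paths. Those paths satisfy (7), which passes to a subsequential limit in the same way. Both limits have the same start and control, contradicting uniqueness. ∎

**Lemma 3.** *There is $\kappa>0$ such that along any path, $d(s)=\operatorname{dist}(q(s),\mathcal P(z))$ satisfies*
$$\dot d\le-\kappa/2+(L^2/\kappa)\,\mathrm{KL}(\nu_s\|\pi)\quad\text{a.e. on }\{d>0\}.$$
*Any two points of $\mathcal P(z)$ are joined by paths of arbitrarily small action.*

*Proof.* The function $g_z(\cdot,\pi)$ is a minimum of finitely many affine functions. Hoffman's error bound [17] therefore gives $\kappa>0$ with $\Phi(z)-g_z(q,\pi)\ge\kappa\operatorname{dist}(q,\mathcal P(z))$ for all $q\ge0$. Take $y$ in (4) to be the projection of $q(s)$ on $\mathcal P(z)$. Then $d\dot d\le-\kappa d+Ld\|\nu_s-\pi\|_1$. Pinsker's inequality and $L\sqrt{2x}\le\kappa/2+L^2x/\kappa$ give the first claim.

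To move inside $\mathcal P(z)$ with a small velocity $w$, shift mass between two atoms of each $\mu_k$ so that the mean service becomes $\bar\mu-w$. The resulting product law $\nu$ has $\mathrm{KL}(\nu\|\pi)=O(|w|^2)$ and $g_z(q,\nu)=g_z(q,\pi)+\langle w,q\rangle$. Hence (4) holds with $\dot q=w$ while $q\in\mathcal P(z)$. Crossing a fixed segment takes action $O(|w|)$. ∎

**Lemma 4.** *For each event of a target there is an outcome $\omega^\circ\in\Omega$ with the following properties, whenever the event's initial gap is at most $\eta$.*

*(a) The control concentrated on $\omega^\circ$ closes the gap with action at most $K\eta$, where $K=|\mathcal K|\log(1/\pi_{\min})$.*

*(b) A $\delta$-greedy run fed with $\omega^\circ$ hits the event firmly within $|\mathcal K|((\eta+\delta)v+1)+1$ slots.*

*Proof.* For a choice $(i,Z,k)$, let only $i$ have requests, let $Z_i=Z$, and let no queue be served. Until $k$ is selected, $Q_k$ is constant and each slot adds at least one request to another queue of $Z$. Each such queue can be selected at most $(\eta+\delta)v+1$ times. In the fluid model these queues rise at total rate at least one, and each rises by at most $\eta$ before the gap closes.

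For the idling of $k$, take no requests and $\mu_k\ge1$, so that queue $k$ drains at rate at least one. Both outcomes lie in $\Omega$ by (A1). ∎

**Lemma 5.** *Let $D=D_z(\mathcal T)$ and $R,\alpha>0$. For every large integer $\tau$, the following holds for all small $\delta$ and large $v$.*

*(a) There is a set of outcome sequences of length $\tau v$, of probability at most $e^{-v(D-\alpha)}$, outside which no $\delta$-greedy run with $|Q(0)|\le Rv$ hits $\mathcal T$ in slot $\tau v$.*

*(b) For each $Q(0)$ with $|Q(0)|\le Rv$, there is a set of outcome sequences of length $\tau v$, of probability at least $e^{-v(D+\alpha)}$, on which every $\delta$-greedy run from $Q(0)$ has a firm hit.*

*Proof.* (a) We may assume $D>\alpha$. Consider a path with $|q(0)|\le R$ and action at most $D-\alpha/2$. By Lemma 3 it visits $\mathcal P(z)$ before time $\tau$, if $\tau$ is large. Extend the part after this visit by Lemma 4(a). Then (5) gives $D\le D-\alpha/2+K\Delta(q(\tau))$. Thus $\Delta(q(\tau))\ge4\eta$, where $\eta=\alpha/(8K)$.

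Gaps are 2-Lipschitz. By Lemma 2(b), a $\delta$-greedy run with inputs $\delta$-close to such a control has $\Delta(Q(\tau v)/v)\ge2\eta$. A hit requires this gap to be at most $\delta+L/v$, which is less than $2\eta$ for small $\delta$ and large $v$. The input paths that are $\delta$-close to no such control form a closed set on which the rate is at least $D-\alpha/2$. The large deviation upper bound proves (a).

(b) Fix a path from some $p^\circ\in\mathcal P(z)$ that closes the gap of some event of $\mathcal T$ with action at most $D+\alpha/4$. Choose $\eta>0$ with $6|\mathcal K|\eta\le1$ and $6K\eta\le\alpha/4$. Take a finite $\eta$-net of $\{q\ge0:|q|\le R\}$.

From each net point, use $\nu=\pi$ to reach $\mathcal P(z)$, move to $p^\circ$ by Lemma 3, wait there under $\pi$, and follow the fixed path. For large $\tau$, these finitely many controls can all be given duration $\tau-1$ and action at most $D+\alpha/2$.

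Use the control of a net point nearest to $Q(0)/v$. By the large deviation lower bound, the inputs are $\delta$-close to it with probability at least $e^{-v(D+3\alpha/4)}$. By Lemma 2, the event's gap at slot $(\tau-1)v$ is then at most $4\eta$. For $\delta\le\eta$, Lemma 4(b) forces a firm hit with at most $6|\mathcal K|\eta v\le v$ further prescribed outcomes. These have probability at least $e^{-v\alpha/4}$. ∎

The sets in Lemma 5 involve only the outcomes, so the lemma applies however the estimates evolve. Call a slot of Algorithm 1 *accurate for $z$* if $\hat c_e\le z_e+\delta/4$ for every arm and $\hat c_e\ge z_e-\delta/4$ for every arm pulled in that slot.

An accurate slot with $|V(t)/v-1|\le\delta/4$ is $\delta$-greedy. Indeed, if $i$ selects $k$ and $j\in Z_i$, then
$$\frac{Q_k}v+z_{ik}\le\frac{Q_k+V\hat c_{ik}}v+\frac\delta2\le\frac{Q_j+V\hat c_{ij}}v+\frac\delta2\le\frac{Q_j}v+z_{ij}+\delta.$$
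For an open-loop schedule and large $s$, the condition on $V(t)$ holds with $v=\lceil V(s)\rceil$ throughout $|t-s|\le\tau v$. We use this below without further comment.

We also use the following form of the Chernoff bound. If each of $n$ successive events has conditional probability at least $r$ given the past, then
$$\Pr\{\text{fewer than }nr/2\text{ of them occur}\}\le e^{-nr/8}.\tag{8}$$

## Appendix C: Proof of Theorem 2

**Lemma 6.** *Consider an open-loop schedule. Let $\gamma'>0$, $D=D_z(\mathcal T)$ and $0<a<1-\gamma'D$. For small $\delta$, as $T\to\infty$ through values with $V(T)\le\gamma'\log T$, the following has probability tending to one: either some slot of $[T/2,T)$ is not accurate for $z$, or at least $T^a$ of these slots hit $\mathcal T$ firmly.*

*Proof.* Choose $\alpha$ with $\gamma'(D+\alpha)<1-a$, and apply Lemma 5 with $R=R_0+1$. Cut $[T/2,T)$ into $n=\Omega(T/\log T)$ windows of length $\tau\lceil V(T)\rceil$. Call a window starting at $s$ *low* if $|Q(s)|\le RV(s)$. By Lemma 1 and Markov's inequality, at least half the windows are low with probability tending to one.

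In each low window, the input event of Lemma 5(b) at scale $\lceil V(s)\rceil$ has conditional probability $\Omega(T^{-\gamma'(D+\alpha)})$. It yields a firm hit if the window is accurate. Apply (8) to the first $\lfloor n/2\rfloor$ low windows, padding with sure events if there are fewer. ∎

*Part (a).* On $\{\mathcal F=F\}$, almost surely all late slots are accurate for $z^F$ and none hits $\mathcal T_F$. Here we use that $\hat c_e\le h_e$ always. Choose $\gamma'\in(\gamma,1/D(F))$. There are arbitrarily large $T$ with $V(T)\le\gamma'\log T$, so Lemma 6 shows that this event is null.

*Part (b).* Choose $\gamma'\in(0,\gamma)$ and $\alpha>0$ with $\gamma'(D(F)-\alpha)>1$. Put $R=R_0+2/(\theta\gamma')$. By Lemma 1, for any cost laws, $|Q(t)|\le RV(t)$ eventually almost surely. Take $\tau,\delta$ from Lemma 5 for $z^F$ and $\mathcal T_F$.

Let $B$ be the event that
$$\frac1n\sum_{j\le n}Y_{e,j}\le c_e+\delta/4\quad\text{for all }n\ge1\text{ and }e\notin F.\tag{9}$$
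A random walk with negative drift stays nonpositive forever with positive probability, so $\Pr(B)>0$.

Let $\Pr'$ be the law under which each sample of each $e\in F$ is conditioned to be at least $h_e-\delta/4$. Under $\Pr'$ and on $B$, every estimate is always at most $z^F_e+\delta/4$. Every arm pulled infinitely often eventually has estimate at least $z^F_e-\delta/4$. Hence all late slots are accurate for $z^F$.

Apply Lemma 5(a) to the window $[t-\tau v,t]$ with $v=\lceil V(t)\rceil$. A late pull of $F$ in slot $t$ requires an input event of probability at most $t^{-\gamma'(D(F)-\alpha)}$, and these probabilities are summable. So for some $n$, the event
$$B'=B\cap\{\text{each arm of }F\text{ is pulled at most }n\text{ times}\}$$
has positive $\Pr'$-probability.

The event $B'$ depends on the samples of $F$ only through the first $n$ of each arm. Under $\Pr$, these all satisfy the conditioning with positive probability. Thus $\Pr(B')>0$.

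It remains to identify the cost on $B'$. Since $D(F)>0$, complementary slackness shows that optimal flows for $z^F$ avoid $F$. Hence $\Phi(z^F)=C_F$. On $B'$, Theorem 1 gives
$$C_F\le C_{\mathcal F}=\Phi(\hat c(\infty))\le\Phi(z^F)+\Lambda\delta/4=C_F+\Lambda\delta/4.$$
As $C_{\mathcal F}$ ranges over a fixed finite set, it equals $C_F$ when $\delta$ is small.

The last assertion of the theorem follows from Theorem 1, since $\mathrm{Reg}(T)/T\to\mathbb EC_{\mathcal F}-C^*$ by bounded convergence. ∎

## Appendix D: Proof of Theorem 3

Let $r_i(t)$ be the gap at $p$, under $c$, of the choice made by switch $i$. Let $u(t)=Q(t+1)-Q(t)-\xi(t)$ be the unused service. Define the loss
$$\ell(t)=\sum_i\lambda_i(t)r_i(t)+\langle p,u(t)\rangle\ge0.$$
Then $\sum_i\lambda_i(t)c_{i,k_i(t)}=g_c(p,\omega(t))+\ell(t)-\langle p,Q(t+1)-Q(t)\rangle$, so
$$\mathrm{Reg}(T)=\mathbb E\sum_{t<T}\ell(t)-\mathbb E\langle p,Q(T)\rangle.\tag{10}$$
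The loss is bounded and vanishes unless the slot hits $\mathcal T^*$. At a firm hit it is at least a positive constant.

**Lower bound.** Suppose $\gamma G<1$. Take $\gamma'>\gamma$ and $0<a<1-\gamma'G$. The event (9) with $F=\emptyset$ has positive probability, and on it all late slots are accurate for $c$. By Lemma 6, the expected total loss is $\Omega(T^a)$ for large $T$ with $V(T)\le\gamma'\log T$. For these $T$, the last term of (10) is $O(\log T)$. Let $\gamma'\downarrow\gamma$ and $a\uparrow1-\gamma G$. If $V(t)/\log t$ converges, the bound holds for all large $T$.

**Upper bound.** We first show that discarding harmless arms does not make the optimum shallower.

**Lemma 7.** *If $F$ is harmless, then $D_{z^F}(\mathcal T^*)\ge G$.*

*Proof.* Some optimal flow avoids $F$, so $\Phi(z^F)=C^*=g_c(p,\pi)\le g_{z^F}(p,\pi)$. Hence $\mathcal P(z^F)=\{p\}$.

A solvable linear program has a strictly complementary optimal pair [18]. As the dual optimum is unique, every choice with zero $c$-gap at $p$ is used by some optimal flow. By genericity its arm is used by all optimal flows, and so lies outside $F$.

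Let $O\ni p$ be the relatively open set on which all $c$-gaps of $\mathcal T^*$ are positive. In $O$, every $c$-minimizing choice has zero gap at $p$, and thus avoids $F$. So $c$ and $z^F$ have the same minimizers, and the same paths, in $O$. A $z^F$-path from $p$ must leave $O$ to close a gap of $\mathcal T^*$. Up to its first exit it is a $c$-path, so its action is at least $G$. ∎

Put $m=\lceil\log^{3/2}T\rceil$. Let $A_T$ be the event that $M(t)\le T^3$ for all $t\le2T$, and that for every arm $e$ and every $n\ge m$ the mean of the first $n$ samples is within $\delta/4$ of $c_e$. Lemma 1 and Hoeffding's inequality give $\Pr(A_T^c)=O(T^{-2})$. On $A_T$, for $t\le2T$ and any $a_0>0$,
$$V(t)\ge a_0\log T\ \Longrightarrow\ |Q(t)|\le RV(t),\qquad R=R_0+3/(\theta a_0).\tag{11}$$
Take $a_0=\gamma/2$ and $\alpha\in(0,G)$ with $\gamma(D^*+\alpha)<1$. Choose $\tau,\delta$ in Lemma 5 simultaneously for the finitely many pairs $(z^F,\mathcal T_F)$ and $(z^F,\mathcal T^*)$.

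Let $F_t=\{e:N_e(t)<m\}$, a set that decreases with $t$. Call slot $t$ *exceptional* if it pulls an arm of $F_t$. There are at most $m|\mathcal N|$ such slots, and $F_t$ changes only after them. On $A_T$, every other slot is accurate for $z^{F_t}$.

*Step 1: $F_{\lceil T/2\rceil}$ is harmless with probability $1-O(T^{-2})$.* Cut $[T/4,T/2)$ into windows of length $\tau\lceil V(T)\rceil$. If a window starts at $s$ with $F_s$ harmful and $|Q(s)|\le RV(s)$, assign to it the input event of Lemma 5(b) for $(z^{F_s},\mathcal T_{F_s})$. Otherwise assign the sure event.

Each assigned event has conditional probability at least $T^{-\gamma(D^*+\alpha)-o(1)}$. By (8), polynomially many occur with probability $1-O(T^{-2})$. If $A_T$ holds and $F_{\lceil T/2\rceil}$ is harmful, then every earlier $F_s$ is harmful. Each window whose event occurs must then contain an exceptional slot, since otherwise it is $\delta$-greedy and pulls an arm of $F_s$. This contradicts the bound $m|\mathcal N|$.

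*Step 2: counting hits.* Suppose $A_T$ holds and $F_{\lceil T/2\rceil}$ is harmless. For $t\in[T,2T)$, put $v=\lceil V(t)\rceil$. For all but $O(m\log T)$ such $t$, the window $[t-\tau v,t]$ has no exceptional slot. It is then $\delta$-greedy for $z^F$ with some harmless $F$. By Lemmas 5(a) and 7, a hit in slot $t$ requires an input event of probability at most $2^{|\mathcal N|}e^{-v(G-\alpha)}$. Therefore
$$\mathbb E\sum_{T\le t<2T}\ell(t)\le T^{1-\gamma(G-\alpha)+o(1)}+O(\log^{5/2}T).$$
Sum over dyadic blocks, use (10), and let $\alpha\downarrow0$.

Finally, rates above $1/D^*$ give $\rho=1$ by Theorem 2. All other rates give $\rho\ge(1-G/D^*)^+$. The schedules $1+\gamma\log(t+1)$ approach this value as $\gamma\uparrow1/D^*$. ∎

## Appendix E: Proof of Theorem 4

The backlog bound follows from Theorem 1.

*Step 1: for some $a>0$, $\Pr\{V(T)\le a\log T\}=O(T^{-2})$.* Put $w=a\log T$ and $l=\lceil\log^2T\rceil$. Fix an arm $(i,k)$ and the outcome $\omega^\circ$ of Lemma 4 for one of its choices. Cut $[0,T)$ into windows of length $2l$.

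If a window starts at $s$ with $M(s)\le T^3$, assign the event that $M(s+l)\le2(1+b)$ and that the next $\lceil|\mathcal K|(R_0+2)w\rceil$ outcomes equal $\omega^\circ$. Otherwise assign the sure event. By Lemma 1, the first condition has conditional probability at least $1/2$ for large $T$. For small $a$, the whole event thus has conditional probability at least $T^{-1/2}$. With probability $1-O(T^{-2})$, we have $M\le T^3$ throughout and, by (8), at least $T^{1/3}$ of the events occur.

Suppose also that $V(T)\le w$. In each such window, $Q_k(s+l)\le R_0w+O(1)$. While $\omega^\circ$ repeats, any other queue is selected at most $(R_0+1)w+O(1)$ times before $k$ is. So the arm is pulled in that window. Applying this to every arm gives $\min_eN_e(T)\ge T^{1/3}$, which contradicts $V(T)\le w$ by (2).

By Borel–Cantelli, $V(t)\to\infty$ almost surely. Hence $\mathcal F=\emptyset$, and Theorem 1 gives convergence to $C^*$.

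*Step 2: for every $\gamma\in(0,1/D^\circ)$, $\Pr\{V(\lceil T/2\rceil)<\gamma\log T\}=O(T^{-2})$.* Take $a_0=a/2$ in (11) and $\alpha\in(0,G)$ with $\gamma(D^\circ+\alpha)<1$. Choose $\tau,\delta$ in Lemma 5 for $c$ and all the targets $\mathcal T_{\{e\}}$ and $\mathcal T^*$. By Step 1, the event
$$A'_T=A_T\cap\{V(\lfloor T/4\rfloor)\ge a_0\log T\}$$
has probability $1-O(T^{-2})$. On it, every arm has at least $m$ samples by time $T/4$, so all slots of $[T/4,2T)$ are accurate for $c$. The increments of $V$ there are $O(1/\log T)$. Consequently, the $\tau v$ slots on either side of any $s$ are $\delta$-greedy at scale $v=\lceil V(s)\rceil$, as far as they lie in this interval.

Fix $e$ and cut $[T/4,T/2)$ into windows of length $\tau\lceil\gamma\log T\rceil$. If a window starts with $a_0\log T\le V(s)\le\gamma\log T$ and $|Q(s)|\le RV(s)$, assign the event of Lemma 5(b) for $\mathcal T_{\{e\}}$. Otherwise assign the sure event. By (8), polynomially many occur with probability $1-O(T^{-2})$. If $A'_T$ holds and $V(\lceil T/2\rceil)<\gamma\log T$, every arm is therefore pulled polynomially often. This again contradicts (2).

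*Step 3: counting hits.* Suppose $A'_T$ holds and $V(\lceil T/2\rceil)\ge\gamma\log T$. A hit of $\mathcal T^*$ at $t\in[T,2T)$ requires the input event of Lemma 5(a) on $[t-\tau v,t)$ for some integer $v$ with $\gamma\log T\le v\le\lceil\log^2(2T+3)\rceil$. The union of these events has probability $O(T^{-\gamma(G-\alpha)})$. By (10) and a dyadic sum, $\rho\le(1-\gamma(G-\alpha))^+$. Let $\alpha\downarrow0$ and $\gamma\uparrow1/D^\circ$. ∎

## Appendix F: Proof of Theorem 5

Put $x_k(y)=(y-z_k)^+$. The points of $\mathcal P(z)$ are the vectors $x(y_0)$ with $y_0$ maximizing $\bar\lambda y-\sum_k\bar\mu_kx_k(y)$. The integrand in the theorem vanishes below the largest maximizer and is positive above it. If that maximizer is at least $\zeta$, both sides are zero. Assume it is smaller.

*Upper bound.* Start at the largest maximizer. At level $y$, let $U=U_y$ and tilt $\pi$ by $\exp(\vartheta_U(\lambda-\sum_U\mu_k))$. The tilted law $\nu$ has drift $d=\mathbb E_\nu[\lambda-\sum_U\mu_k]>0$ and $\mathrm{KL}(\nu\|\pi)=\vartheta_Ud$. Route rate $\mathbb E_\nu\mu_k+d/|U|$ to each $k\in U$. The path stays on the curve $x(y)$, with $\dot y=d/|U|$, and pays $|U|\vartheta_U$ per unit of level. The gap closes at $y=\zeta$.

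*Lower bound.* For any path from $\mathcal P(z)$, let $y(s)=\min_k(q_k(s)+z_k)$, and let $\bar y(s)$ be its running maximum. Closing the gap requires $\bar y\ge\zeta$.

A queue with $q_k>x_k(\bar y)$ is nonempty and is not a minimizer, so it cannot grow. Hence $x(y)\le q\le x(\bar y)$ at all times, and $q=x(\bar y)$ whenever $y=\bar y$.

At almost every time when $\bar y$ has positive derivative, we have $y=\bar y\notin\{z_k\}$. Lipschitz functions have equal derivatives almost everywhere on the set where they agree. So at almost every such time, each queue of $U=U_{\bar y}$ is nonempty and grows at rate $d\bar y/ds$. Therefore
$$|U|\vartheta_U\frac{d\bar y}{ds}\le\vartheta_U\,\mathbb E_{\nu_s}\Big[\lambda-\sum_{k\in U}\mu_k\Big]\le\mathrm{KL}(\nu_s\|\pi).$$
The last step is the entropy inequality $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\pi)+\log\mathbb E_\pi e^f$. Integrating over $s$ completes the proof. ∎
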